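# EXACT CONVERGING BOUNDS FOR DUAL DYNAMIC PROGRAMMING WITH MARKOV NOISE IN COSTS AND RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual stochastic dual dynamic programming (SDDP) gives exact upper bounds converging to the value of a multistage stochastic linear program with independent, finitely supported noise. We obtain exact converging bounds, with a rate, without either hypothesis on the noise. The controls are bounded, the matrices are deterministic, recourse is relatively complete, and an exact penalty is given. The noise is a bounded Markov process, generated by a smooth recursion, which may enter both costs and right-hand sides smoothly. The Bellman functions are then neither convex nor concave in the noise. For fixed state dimension $n$, noise dimension $m$, and regularity constants, a deterministic primal-dual algorithm certifies a gap $\varepsilon$ after $O\big(T(T/\varepsilon)^{(n+m)/2}\log(T/\varepsilon)\big)$ stage problems, where $T$ is the horizon. Each stage problem involves a single noise realization. Expectations are computed on the stored approximations, at a cost that we count separately. The exponent is half of the one given by the Lipschitz theory. The estimate is optimal, up to the logarithm, among methods that explore the control sets through stage problems, and it fails if the matrices depend on the noise.

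**Key words.** stochastic programming, dynamic programming, SDDP, exact bounds, Markov noise, complexity

**AMS subject classifications.** 90C15, 90C39, 49N15, 90C60

## 1. Introduction

We study risk neutral linear control problems in which the same random factors drive prices and quantities, as weather does in a power system. We look for *exact* bounds on the optimal value, that is, bounds which hold with certainty and for the original law of the noise.

### 1.1. Linear stochastic control with Markov noise

Let $\boldsymbol W_1,\dots,\boldsymbol W_T$ be independent random variables, called innovations, with values in Borel sets $\mathbb W_t\subset\mathbb R^{n_w}$. They generate a noise process in $\mathbb R^m$ through
$$\boldsymbol\xi_0=\xi_0,\qquad \boldsymbol\xi_t=\varphi_t(\boldsymbol\xi_{t-1},\boldsymbol W_t).$$
After observing $\boldsymbol W_t$, the decision maker chooses a control $\boldsymbol U_t$ in a nonempty polytope $\mathbb U_t\subset\mathbb R^{n_u}$. The new state $\boldsymbol X_t\in\mathbb R^n$ is a linear image of this control, typically a subvector, so that the dynamics is written among the $n_c$ constraints. The problem is

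$$v^\sharp=\inf_{\boldsymbol U}\ \mathbb E\Big[\sum_{t=1}^T c_t(\boldsymbol\xi_t)^\top\boldsymbol U_t\Big]\tag{1.1a}$$

subject to $\boldsymbol X_0=x_0$ and, for all $t\in[\![1,T]\!]$,

$$\boldsymbol U_t\in\mathbb U_t,\qquad \boldsymbol X_t=E_t\boldsymbol U_t,\qquad \boldsymbol U_t\text{ is }\sigma(\boldsymbol W_1,\dots,\boldsymbol W_t)\text{-measurable},\tag{1.1b}$$

$$A_t\boldsymbol X_{t-1}+B_t\boldsymbol U_t+h_t(\boldsymbol\xi_t)\le0\quad\text{a.s.}\tag{1.1c}$$

The matrices $A_t,B_t,E_t$ are deterministic. A process satisfying (1.1b) is a *policy*, and it is *admissible* if (1.1c) holds too. We take $n,m\ge1$ and write $d=n+m$.

**Assumption 1.1** (smooth Markov noise). There are full-dimensional polytopes $\Xi_t\subset\mathbb R^m$, with $\xi_0\in\Xi_0$, such that $\varphi_t$ is a Borel map from $\Xi_{t-1}\times\mathbb W_t$ to $\Xi_t$. Each map $\varphi_t(\cdot,w)$ has a derivative that is bounded by $\ell$ and $H'$-Lipschitz in operator norm. The maps $c_t$ and $h_t$ have Lipschitz derivatives on $\Xi_t$.

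**Assumption 1.2** (relatively complete recourse). For each $t$, almost surely, for every $x\in E_{t-1}\mathbb U_{t-1}$ (for $x=x_0$ if $t=1$), some $u\in\mathbb U_t$ satisfies $A_tx+B_tu+h_t(\boldsymbol\xi_t)\le0$.

The laws of the innovations are otherwise arbitrary. The Bellman functions of (1.1) depend on $(x,\xi)\in\mathbb R^d$ and have no convexity property in $\xi$. For instance, on $[-2,2]$,
$$\min\big\{\xi u_1+u_2\ \big|\ |u_1|\le1,\ |\xi-1|\le u_2\le3\big\}=|\xi-1|-|\xi|.$$
This function has kinks of both signs, so no smooth correction makes it convex or concave.

### 1.2. Exact bounds in SDDP and their limits

The SDDP algorithm [22] provides exact lower bounds. Exact upper bounds come from inner approximations of the Bellman functions [23, 1]. Leclère, Carpentier, Chancelier, Lenoir, and Pacaud [18] obtain such approximations by running SDDP on the Fenchel conjugates of the Bellman functions. Their main result [18, Theorem 3.10] is that the resulting upper bound converges to the optimal value. The noise is independent in time, finitely supported, and confined to right-hand sides. No rate is given, and each dual subproblem couples all realizations of the noise. Dual SDDP has since been extended to risk-averse problems [4], and to random matrices and interstage dependent cost coefficients [11].

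Complexity estimates for independent noise were obtained by Lan [16] and by Zhang and Sun [24, 25]. Forcier and Leclère [8] removed the finite support hypothesis, and Leclère [17] proved estimates polynomial in the horizon for randomly sampled forward passes. These analyses rest on Lipschitz continuity, and several of them allow nonconvex Bellman functions. After appending $\xi$ to the state, the best of them give order $T(T/\varepsilon)^{d}$ iterations for an accuracy $\varepsilon$. To our knowledge, $d$ is the best exponent available for problem (1.1). For convex problems, [24] also gives a lower bound with exponent $d/2-1$ for its own algorithm.

Dependent noise is often replaced by a finite Markov chain [19], with an error controlled to first order by a distance between processes [14]. Another approach keeps separate variables for the noise in the costs and the noise in the right-hand sides, so that the Bellman functions become saddle functions. This underlies the barycentric bounds of Frauendorfer [9] and their extension to nonlinear data by Kuhn [15]. These bounds are exact and converge, but they use scenario trees whose size is exponential in $T$. Baucke, Downward, and Zakeri [2] introduced upper and lower bounding functions for saddle functions in dynamic programming, and [5] treats dependent prices in this way. When the same factors act on both sides, separating them raises the dimension to $n+2m$.

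Convex Lipschitz functions of $d$ variables can be approximated with $O(\varepsilon^{-d/2})$ pieces [6, 3]. We show that the exponent $d/2$ is also attainable for problem (1.1), although its Bellman functions are not convex, and without duplicating the noise.

### 1.3. Contents of the paper

In section 2, we define upper and lower cuts for problem (1.1) and show how to propagate them backward. The gap between the resulting approximations is governed by the *difference* between the slopes of the lower and upper cuts (Proposition 2.8).

In section 3, this estimate determines the trial points of a new algorithm. The main result, Theorem 3.2, holds under Assumptions 1.1 and 1.2, given an exact penalty. It provides exact bounds at distance at most $\varepsilon$ after
$$O\big(T\,(TRD/\varepsilon)^{d/2}\,\log(24TRD/\varepsilon)\big)$$
single-realization stage problems. The implied constant depends only on $d$, the number $D$ is a diameter, and $R$ is an explicit regularity constant that depends on the penalty. The count does not depend on the laws of the innovations. The auxiliary work does, and is given in Remark 3.4. The problems of [18] are a special case.

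In section 4, we prove that this count is optimal in $T$ and $\varepsilon$, up to the logarithm, for methods that explore the control sets through stage problems. We also prove that the exponent is at least $n/2+m$ for such methods if $B_t$ may depend on the noise.

Several ingredients are borrowed. Our approximations are the bounding functions of [2], restricted to the diagonal where the two copies of the noise agree, with quadratic corrections in the spirit of [15]. The order in which stages are visited is that of [25]. Discretizing the sum of a point and a slope is the idea of [6, 3], and corresponds to Minty's parametrization of monotone operators [20]. The use of a cutting-plane method on a vector field that need not be a gradient follows [21].

### 1.4. Notation

- $[\![i,j]\!]=\{i,\dots,j\}$. The Euclidean norm is $|\cdot|$, and $y_+$ is the componentwise positive part. Polytopes are bounded.
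- Points of $\mathbb R^d$ are written $s=(x,\xi)$, $\tilde s=(\tilde x,\tilde\xi)$, $s_i=(x_i,\xi_i)$. The two blocks of any other vector $y\in\mathbb R^d$ are $y^x$ and $y^\xi$.
- $\nabla F$ is the transposed Jacobian of $F$. For $\varphi_t$ it is taken with respect to $\xi$.
- $\mathbb X_t$ is a full-dimensional box containing $E_t\mathbb U_t$, or containing $x_0$ if $t=0$.
- Each stage is split into two *levels*, with domains $S_{2t-1}=\mathbb X_{t-1}\times\Xi_t$ before the decision and $S_{2t}=\mathbb X_t\times\Xi_t$ after it. All the sets $S_0,\dots,S_{2T}$ have diameter at most $D$.

## 2. Primal-dual cuts

Assumptions 1.1 and 1.2 are in force in this section and the next. Subsection 2.1 makes two standard reductions. Subsections 2.2 and 2.3 define cuts and the approximations they generate. Subsection 2.4 computes new cuts, and subsection 2.5 estimates the gap.

### 2.1. Penalization and quantization

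For $M>0$ and $p\in\Pi=[0,M]^{n_c}$, define
$$\mathcal L_t(u,p;s)=c_t(\xi)^\top u+p^\top\big(A_tx+B_tu+h_t(\xi)\big),$$
$$C_t(u;s)=\max_{p\in\Pi}\mathcal L_t(u,p;s)=c_t(\xi)^\top u+M\big\|(A_tx+B_tu+h_t(\xi))_+\big\|_1 .$$
The *penalized cost* of a policy is $\mathbb E\sum_tC_t(\boldsymbol U_t;\boldsymbol X_{t-1},\boldsymbol\xi_t)$. We call $M$ an *exact penalty* if, for every policy, there is an admissible policy whose expected cost does not exceed this penalized cost.

**Lemma 2.1.** *Every sufficiently large $M$ is an exact penalty.*

This lemma and the next are proved in Appendix A. We fix an exact penalty $M$. It is an input of our algorithm, as Lipschitz constants are inputs of dual SDDP.

Choose $G>0$ and $H\ge0$ such that, for all $t$, $u\in\mathbb U_t$, and $p\in\Pi$, both functions
$$s\mapsto c_t(\xi)^\top u,\qquad s\mapsto p^\top\big(A_tx+h_t(\xi)\big)$$
have gradients that are bounded by $G$ and $H$-Lipschitz on $S_{2t-1}$. With $\ell^0=1$, set
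$$L=G\sum_{i=0}^T\ell^i,\qquad \kappa=(H+H'L)\sum_{i=0}^T\ell^{2i},\qquad \Lambda=L+2\kappa D,\qquad R=2\sqrt d\,\Lambda .\tag{2.1}$$

**Lemma 2.2.** *For every $\eta>0$, there are Borel maps $q_t:\mathbb W_t\to\mathbb W_t$ with finite range such that*
$$|\varphi_t(\xi,w)-\varphi_t(\xi,q_t(w))|\le\eta\qquad\forall \xi,\ \forall w.$$
*Replacing every $\varphi_t$ by $\varphi_t(\cdot,q_t(\cdot))$ changes the penalized cost of any policy by at most $2TL\eta$.*

We call the penalized cost after this replacement the *reduced cost*. In the rest of section 2, $\varphi_t$ denotes the replaced map. It has the same constants $\ell$ and $H'$, and it depends on $w$ only through $q_t(w)$. The set of policies is unchanged.

### 2.2. Upper and lower cuts

A primal policy at level $2t$ is a family $U=(U_\tau)_{t<\tau\le T}$ of Borel functions of $(w_{t+1},\dots,w_\tau)$ with values in $\mathbb U_\tau$. A primal policy at level $2t-1$ is a pair $(u,U)$, with $u\in\mathbb U_t$ and $U$ a policy at level $2t$. If $U$ is a policy at level $2t-2$, fixing its first argument to $w$ gives a policy $U^w$ at level $2t-1$. Dual policies $P$ are defined in the same way, with $\Pi$ in place of $\mathbb U_\tau$. These sets of policies are convex and do not depend on the starting point.

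Let $\Phi_t(s,w)=(x,\varphi_t(\xi,w))$. The Lagrangian at level $j$ is defined on $S_j$ by $J_{2T}=0$ and
$$J_{2t-1}\big((u,U),(p,P);s\big)=\mathcal L_t(u,p;s)+J_{2t}\big(U,P;(E_tu,\xi)\big),\tag{2.2a}$$
$$J_{2t-2}(U,P;s)=\mathbb E\,J_{2t-1}\big(U^{\boldsymbol W_t},P^{\boldsymbol W_t};\Phi_t(s,\boldsymbol W_t)\big).\tag{2.2b}$$
It is affine in the primal policy and affine in the dual policy. The maximizers defining $C_t$ can be chosen nonanticipatively, so the reduced cost of $U$ is $\sup_PJ_0(U,P;(x_0,\xi_0))$.

We split the sensitivity of $J_j$ to $s$ into a part $\alpha_j$ due to the costs and a part $\beta_j$ due to the constraints. Set $\alpha_{2T}=\beta_{2T}=0$ and $\Gamma_t(\xi,w)=\operatorname{diag}(I_n,\nabla\varphi_t(\xi,w))$, and define
$$\begin{aligned}
\alpha_{2t-1}((u,U);\xi)&=\big(0,\ \nabla c_t(\xi)u+\alpha_{2t}^\xi(U;\xi)\big),\\
\beta_{2t-1}((p,P);\xi)&=\big(A_t^\top p,\ \nabla h_t(\xi)p+\beta^\xi_{2t}(P;\xi)\big),\\
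\alpha_{2t-2}(U;\xi)&=\mathbb E\big[\Gamma_t(\xi,\boldsymbol W_t)\,\alpha_{2t-1}(U^{\boldsymbol W_t};\varphi_t(\xi,\boldsymbol W_t))\big],\\
\beta_{2t-2}(P;\xi)&=\mathbb E\big[\Gamma_t(\xi,\boldsymbol W_t)\,\beta_{2t-1}(P^{\boldsymbol W_t};\varphi_t(\xi,\boldsymbol W_t))\big].
\end{aligned}\tag{2.3}$$
Because the matrices are deterministic, $\alpha_j$ involves only the primal policy and $\beta_j$ only the dual policy.

Starting from $L_{2T}=\kappa_{2T}=0$, let
$$L_{2t-1}=L_{2t}+G,\quad \kappa_{2t-1}=\kappa_{2t}+H,\quad L_{2t-2}=\ell L_{2t-1},\quad \kappa_{2t-2}=\ell^2\kappa_{2t-1}+H'L_{2t-1}.$$
Summing these recursions gives $L_j\le L$ and $\kappa_j\le\kappa$. Define the convex sets
$$\mathbb B_j=\{y\in\mathbb R^d\mid |y^x|\le G,\ |y^\xi|\le L_j\},\qquad \mathbb A_j=\{y\in\mathbb B_j\mid y^x=0\}.$$
By backward induction, $\alpha_j\in\mathbb A_j$ and $\beta_j\in\mathbb B_j$. Every $y\in\mathbb B_j$ satisfies $\|y\|_\infty\le L$.

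**Definition 2.3.** *Let $\tilde s\in S_j$. We say that $(\overline v,\mu)\in\mathbb R\times\mathbb A_j$ is an* upper cut *at $\tilde s$ if there is a primal policy $U$, its* witness, *such that*
$$J_j(U,P;s)\le\overline v+\langle\mu+\beta_j(P;\xi),s-\tilde s\rangle+\kappa_j|\xi-\tilde\xi|^2\qquad\forall P,\ \forall s\in S_j.\tag{2.4a}$$
*We say that $(\underline v,\lambda)\in\mathbb R\times\mathbb B_j$ is a* lower cut *at $\tilde s$ if there is a dual policy $P$, its witness, such that*
$$J_j(U,P;s)\ge\underline v+\langle\lambda+\alpha_j(U;\xi),s-\tilde s\rangle-\kappa_j|\xi-\tilde\xi|^2\qquad\forall U,\ \forall s\in S_j.\tag{2.4b}$$
*A* pair *consists of an upper and a lower cut at the same point. Its* gap *is $g=\overline v-\underline v$, and its* slope difference *is $a=\lambda-\mu$.*

Taking $s=\tilde s$ shows that $\underline v\le\inf_U\sup_PJ_j(U,P;\tilde s)\le\overline v$. Computing the bounds will require only the points, values, and slopes of the cuts, not their witnesses.

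### 2.3. Inner and outer approximations

Suppose that a nonempty finite family of pairs $(s_i,\overline v_i,\mu_i,\underline v_i,\lambda_i)_{i\in I}$ is stored at level $j<2T$. For $\sigma$ in the unit simplex of $\mathbb R^I$, let
$$\overline Q_j(\sigma,s)=\sum_i\sigma_i\big[\overline v_i+\langle\mu_i,s-s_i\rangle+\kappa_j|\xi-\xi_i|^2\big]+\Lambda\Big\|s-\sum_i\sigma_is_i\Big\|_1,$$
$$\underline Q_j(\sigma,s)=\sum_i\sigma_i\big[\underline v_i+\langle\lambda_i,s-s_i\rangle-\kappa_j|\xi-\xi_i|^2\big]-\Lambda\Big\|\xi-\sum_i\sigma_i\xi_i\Big\|_1 .$$

**Lemma 2.4.** *For all $\sigma$ and all $\tilde s\in S_j$, $\big(\overline Q_j(\sigma,\tilde s),\sum_i\sigma_i\mu_i\big)$ is an upper cut at $\tilde s$, and $\big(\underline Q_j(\sigma,\tilde s),\sum_i\sigma_i\lambda_i\big)$ is a lower cut at $\tilde s$. Their witnesses can be chosen independently of $\tilde s$.*

*Proof.* Let $U=\sum_i\sigma_iU^i$, where $U^i$ is a witness of the $i$th upper cut, and let $y=\tilde s-\sum_i\sigma_is_i$. Average the inequalities (2.4a), using $s-s_i=(s-\tilde s)+(\tilde s-s_i)$ and expanding the squares. With $\beta=\beta_j(P;\xi)$, we get
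$$\begin{aligned}J_j(U,P;s)\le{}&\sum_i\sigma_i\big[\overline v_i+\langle\mu_i,\tilde s-s_i\rangle+\kappa_j|\tilde\xi-\xi_i|^2\big]+\Big\langle\sum_i\sigma_i\mu_i+\beta,\ s-\tilde s\Big\rangle+\kappa_j|\xi-\tilde\xi|^2\\&+\langle\beta,y\rangle+2\kappa_j\langle\xi-\tilde\xi,y^\xi\rangle .\end{aligned}$$
The second line is at most $(L+2\kappa D)\|y\|_1=\Lambda\|y\|_1$, which proves the first claim.

For the second claim, average (2.4b) with the witness $\sum_i\sigma_iP^i$. The corresponding remainder is $\langle\alpha_j(U;\xi),y\rangle-2\kappa_j\langle\xi-\tilde\xi,y^\xi\rangle$. It is at least $-\Lambda\|y^\xi\|_1$, since $\alpha_j^x=0$. ∎

The inner and outer approximations are $\overline V_j(s)=\min_\sigma\overline Q_j(\sigma,s)$ and $\underline V_j(s)=\max_\sigma\underline Q_j(\sigma,s)$. By linear programming duality,
$$\overline V_j(s)=\max_{\|\lambda\|_\infty\le\Lambda}\ \min_{i\in I}\ \big[\overline v_i+\langle\mu_i+\lambda,s-s_i\rangle+\kappa_j|\xi-\xi_i|^2\big],\tag{2.5a}$$
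$$\underline V_j(s)=\min_{\|\mu\|_\infty\le\Lambda,\ \mu^x=0}\ \max_{i\in I}\ \big[\underline v_i+\langle\lambda_i+\mu,s-s_i\rangle-\kappa_j|\xi-\xi_i|^2\big].\tag{2.5b}$$
We write $\Delta_j=\overline V_j-\underline V_j$. At level $2T$, $(0,0)$ is both an upper and a lower cut at every point. There we take all the above functions and slopes to be zero, and Lemma 2.4 holds trivially.

**Remark 2.5.** If all $\mu_i$ vanish and $\kappa_j=0$, then (2.5a) has the form of the regularized Fenchel conjugate used by dual SDDP [18, Proposition 4.2].

### 2.4. Bellman steps

A *Bellman step* at a point $\tilde s\in S_j$ uses the pairs stored at level $j+1$. It produces a pair at $\tilde s$ and a *successor* $s^+\in S_{j+1}$.

*Decision step* ($j=2t-1$). Solve the *stage problem*
$$\underline v=\min_{u\in\mathbb U_t}\ C_t(u;\tilde s)+\underline V_{2t}(E_tu,\tilde\xi).\tag{2.6}$$
By (2.5b), this is a linear program, and it involves the single realization $\tilde\xi$. A primal-dual solution gives a saddle point $(u^*;p^*,\sigma^*)$ of
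$$\Psi(u;p,\sigma)=\mathcal L_t(u,p;\tilde s)+\underline Q_{2t}\big(\sigma,(E_tu,\tilde\xi)\big),$$
which is affine in $u$ and concave in $(p,\sigma)$. Put $s^+=(E_tu^*,\tilde\xi)$ and $\lambda^+=\sum_i\sigma_i^*\lambda_i$. Let $(\overline V_{2t}(s^+),\mu^+)$ be an upper cut at $s^+$ given by Lemma 2.4. The output is $\underline v$ together with
$$\begin{gathered}\overline v=C_t(u^*;\tilde s)+\overline V_{2t}(s^+),\qquad \mu=\big(0,\ \nabla c_t(\tilde\xi)u^*+(\mu^+)^\xi\big),\\ \lambda=\big(A_t^\top p^*,\ \nabla h_t(\tilde\xi)p^*+(\lambda^+)^\xi\big).\end{gathered}\tag{2.7}$$

*Noise step* ($j=2t-2$). The point $\tilde s_w=\Phi_t(\tilde s,w)$ takes finitely many values. At each of them, Lemma 2.4 gives cuts $(\overline V_{2t-1}(\tilde s_w),\mu_w)$ and $(\underline V_{2t-1}(\tilde s_w),\lambda_w)$. With $\boldsymbol W=\boldsymbol W_t$, the output is
$$\begin{aligned}\overline v&=\mathbb E\,\overline V_{2t-1}(\tilde s_{\boldsymbol W}),&\mu&=\mathbb E\big[\Gamma_t(\tilde\xi,\boldsymbol W)\mu_{\boldsymbol W}\big],\\ \underline v&=\mathbb E\,\underline V_{2t-1}(\tilde s_{\boldsymbol W}),&\lambda&=\mathbb E\big[\Gamma_t(\tilde\xi,\boldsymbol W)\lambda_{\boldsymbol W}\big].\end{aligned}\tag{2.8}$$
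The successor $s^+$ is a point $\tilde s_w$ at which $\Delta_{2t-1}$ is largest. No stage problem is solved.

**Proposition 2.6.** *A decision step produces a pair at $\tilde s$, whose gap equals $\Delta_{2t}(s^+)$.*

**Proposition 2.7.** *A noise step produces a pair at $\tilde s$, whose gap is at most $\Delta_{2t-1}(s^+)$.*

Both propositions are proved in Appendix B.

### 2.5. An estimate of the gap

Let $\rho=R/D$, so that $\rho\ge4\kappa$ by (2.1). For $s\in S_j$, choose optimal solutions $\lambda$ of (2.5a) and $\mu$ of (2.5b), and set $b_j(s)=\lambda-\mu$. Then $|b_j(s)|\le R$. The slope difference of any pair also satisfies $|a|\le2\sqrt d\,L\le R$.

**Proposition 2.8.** *Consider a pair stored at level $j<2T$, with point $s_i$, gap $g_i$, and slope difference $a_i$. For all $s\in S_j$ and $z\in\mathbb R^d$,*
$$\Delta_j(s)\le g_i+\langle\rho s_i+a_i-z,\ s_i-s\rangle+\frac1{2\rho}\big|z-\rho s-b_j(s)\big|^2 .\tag{2.9}$$

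*Proof.* Write $b=b_j(s)$. Use the same index $i$ in (2.5a) and (2.5b), with the optimal $\lambda$ and $\mu$, and subtract. This gives
$$\Delta_j(s)\le g_i+\langle a_i-b,s_i-s\rangle+2\kappa|s_i-s|^2 .\tag{2.10}$$
Now substitute $a_i-b=(\rho s_i+a_i-z)+(z-\rho s-b)-\rho(s_i-s)$. As $\rho-2\kappa\ge\rho/2$,
$$\Delta_j(s)\le g_i+\langle\rho s_i+a_i-z,s_i-s\rangle+\langle z-\rho s-b,s_i-s\rangle-\frac\rho2|s_i-s|^2 .$$
The last two terms add up to at most $|z-\rho s-b|^2/(2\rho)$. ∎

The scalar product in (2.10) is the one that appears in Fitzpatrick's representation of monotone operators [7], and $\rho s+a$ is the Minty coordinate of $(s,a)$. Our proofs do not use monotonicity. What matters is that the last term of (2.9) is quadratic. For a tolerance $\delta$, it suffices to discretize $z$ at scale $\sqrt{\rho\delta}$. For each such $z$, the middle term is affine in $s$ and can be controlled by a cutting-plane method.

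## 3. Primal-dual dynamic programming

We now describe the algorithm and prove that it gives exact converging bounds.

### 3.1. The algorithm

Given $\varepsilon>0$, set
$$\delta=\frac{\varepsilon}{4T},\qquad \varepsilon_j=(2T-j)\delta,\qquad r=\sqrt{\rho\delta},\qquad \eta=\frac{\varepsilon}{8TL}.$$
Besides its stored pairs, each level $j\in[\![1,2T-1]\!]$ keeps a finite set $Z_j\subset\mathbb R^d$ of *anchors*. Each anchor $z$ carries a convex *localization set* $K_{j,z}\subset S_j$.

Primal SDDP passes a state to the next stage, and dual SDDP passes a multiplier. Algorithm 3.1 passes a rounded combination of the two.

**Algorithm 3.1** (primal-dual dynamic programming).

**Data:** the accuracy $\varepsilon$, an exact penalty $M$, the constants of section 2, maps $q_t$ as in Lemma 2.2, and the laws of the $q_t(\boldsymbol W_t)$.

1. For $j=2T-1,\dots,1$, set $Z_j=\emptyset$ and store at level $j$ the pair given by a Bellman step at an arbitrary point of $S_j$.
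2. Call $\mathrm{Pair}(0,(x_0,\xi_0))$, and let $\underline v,\overline v$ be the values of the returned pair.
3. Return $\mathrm{LB}=\underline v-\varepsilon/4$ and $\mathrm{UB}=\overline v+\varepsilon/4$.

**Procedure** $\mathrm{Pair}(j,s)$:

- (a) Perform a Bellman step at $s\in S_j$, with successor $s^+$. If the resulting pair has gap at most $\varepsilon_{j+1}$, return it.
- (b) Set $\zeta=\rho s^++b_{j+1}(s^+)$. Select an anchor $z\in Z_{j+1}$ with $|z-\zeta|\le r$. If there is none, create and select the anchor $z=\zeta$, with $K_{j+1,z}=S_{j+1}$.
- (c) *Forward move.* Let $s'$ be the center of gravity of $K_{j+1,z}$, and call $\mathrm{Pair}(j+1,s')$.
- (d) *Backward move.* Store the returned pair at level $j+1$. With $a'$ its slope difference, update
$$K_{j+1,z}\leftarrow K_{j+1,z}\cap\{y\mid\langle\rho s'+a'-z,\ s'-y\rangle>0\},$$
and go to (a).

At level $2T-1$, every Bellman step has gap $0=\varepsilon_{2T}$, so the recursion never reaches level $2T$. The next lemma shows in particular that the center of gravity in (c) is well defined.

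**Lemma 3.1.** *Assume $\varepsilon\le TRD$, and let $\theta=\delta/(6RD)$. Whenever an anchor $z\in Z_j$ is selected, $\operatorname{vol}K_{j,z}\ge\theta^d\operatorname{vol}S_j$.*

*Proof.* The selection follows a Bellman step at level $j-1$ whose gap exceeds $\varepsilon_j$. Hence $\Delta_j(s^+)>\varepsilon_j$ by Propositions 2.6 and 2.7.

Consider any pair $i$ that has been used to cut $K_{j,z}$. It is stored at level $j$, and $g_i\le\varepsilon_{j+1}=\varepsilon_j-\delta$. The last term of (2.9) at $s^+$ is at most $r^2/(2\rho)=\delta/2$. Therefore
$$\langle\rho s_i+a_i-z,\ s_i-s^+\rangle>\delta/2 .$$
Every anchor has the form $\rho s+b$ with $s\in S_j$ and $|b|\le R$, so that $|\rho s_i+a_i-z|\le3R$. For $y\in s^++\theta(S_j-s^+)$, we deduce
$$\langle\rho s_i+a_i-z,\ s_i-y\rangle>\delta/2-3R\theta D=0 .$$
Since $\theta\le1$, such a point $y$ also lies in $S_j$. Thus $K_{j,z}$ contains $s^++\theta(S_j-s^+)$. ∎

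### 3.2. Convergence and complexity

We use Grünbaum's inequality [10]: a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold, let $M$ be an exact penalty, and let $R$ be given by (2.1). For $0<\varepsilon\le TRD$, set*
$$N=4d\Big(\frac{81\,TRD}{\varepsilon}\Big)^{d/2}\ln\frac{24\,TRD}{\varepsilon}.$$
*Then Algorithm 3.1 terminates, however ties are broken, and the following properties hold.*

*(i) $\mathrm{LB}\le v^\sharp\le\mathrm{UB}\le\mathrm{LB}+\varepsilon$.*

*(ii) Some admissible policy of problem (1.1) has expected cost at most $\mathrm{UB}$.*

*(iii) At most $N$ pairs are stored at each level, and at most $2TN$ stage problems (2.6) are solved in total.*

*Proof.* Write $\Theta=TRD/\varepsilon\ge1$, so that $RD/\delta=4\Theta$. Fix a level $j\in[\![1,2T-1]\!]$.

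We first count the anchors. They are more than $r$ apart, and they lie in a ball of radius $\rho D+R=2R$. Comparing the volumes of balls of radii $r/2$ and $2R+r/2$ gives
$$|Z_j|\le(1+4R/r)^d=\big(1+8\sqrt\Theta\big)^d\le(81\Theta)^{d/2}.$$

Next we count the selections of a given anchor $z$. A call to $\mathrm{Pair}(j,\cdot)$ modifies only levels beyond $j$. Hence, between two selections of $z$, the set $K_{j,z}$ is cut through its center of gravity. If the normal vector of that cut is zero, the set becomes empty, and $z$ is never selected again by Lemma 3.1. Otherwise its volume is multiplied by at most $1-1/e$. If $z$ is selected $k$ times, Lemma 3.1 thus gives $\theta^d\le(1-1/e)^{k-1}$. Since $1/\theta=24\Theta$, we obtain $k\le1+3d\ln(24\Theta)$.

Each call to $\mathrm{Pair}(j,\cdot)$ follows one selection at level $j$. The number $N_j$ of these calls therefore satisfies
$$N_j\le(81\Theta)^{d/2}\big(1+3d\ln(24\Theta)\big)\le N-1 .$$
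We also have $N_0=1$ and $N_{2T}=0$. Each execution of (a) at level $j$ either ends a call at level $j$ or starts one at level $j+1$. Including the initialization, level $j$ thus performs at most $1+N_j+N_{j+1}\le2N$ Bellman steps and stores at most $1+N_j\le N$ pairs. Stage problems are solved only at the $T$ odd levels, one per step. This proves termination and (iii).

By Propositions 2.6 and 2.7 and induction, everything produced by a Bellman step is a pair in the sense of Definition 2.3. Apply (2.4) to the pair returned at level $0$, with $s=\tilde s=(x_0,\xi_0)$. Every policy has reduced cost at least $\underline v$, and the witness of the upper cut has reduced cost at most $\overline v$.

By Lemma 2.2, reduced and penalized costs differ by at most $2TL\eta=\varepsilon/4$. The cost of an admissible policy equals its penalized cost, so $v^\sharp\ge\mathrm{LB}$. The witness has penalized cost at most $\mathrm{UB}$, and exactness of $M$ gives (ii) and $v^\sharp\le\mathrm{UB}$. Finally, $\mathrm{UB}-\mathrm{LB}\le\varepsilon_1+\varepsilon/2\le\varepsilon$. ∎

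**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, run Algorithm 3.1 for $\varepsilon=2^{-i}TRD$, $i=0,1,\dots$, and keep the best bounds found. These bounds are exact and monotone, and they converge to $v^\sharp$. There is a constant $C_d$, depending only on $d$, such that after $k\ge C_dT$ stage problems they differ by at most*
$$C_d\,TRD\,\Big(\frac{\ln(k/T)}{k/T}\Big)^{2/d}.$$

*Proof.* By Theorem 3.2, runs $0$ to $i$ use at most $CT2^{id/2}(i+1)$ stage problems, where $C\ge1$ depends only on $d$. For $k/T$ large enough, take the largest $i$ for which this quantity is at most $k$. Then $i+2=O(\ln(k/T))$ and $C2^{(i+1)d/2}(i+2)>k/T$, which gives the required bound on $2^{-i}$. ∎

**Remark 3.4** (auxiliary work). Suppose that each $q_t$ takes at most $n_q$ values. Besides the stage problems, the algorithm computes at most $2TN$ centers of gravity in $\mathbb R^d$ and solves $O(TNn_q)$ problems of the form (2.5). The latter have at most $d+1$ variables and $N+2d$ constraints, whatever $n_u$ and $n_c$ are. If $\mathbb W_t$ is finite, $q_t$ can be the identity. If $\mathbb W_t$ is bounded and $\varphi_t$ is Lipschitz in $w$, uniformly in $\xi$, a grid gives $n_q=O(\eta^{-n_w})$. Only the probabilities of the grid cells are then needed.

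**Remark 3.5** (dependence on the horizon). If $\ell<1$, then $R$ is bounded in terms of $d,G,H,H',D,\ell$ alone. If $\ell\ge1$, it grows with $T$. Moreover, $G$ depends on $M$, and the penalty constructed in Lemma 2.1 may be exponential in $T$. The order $T(T/\varepsilon)^{d/2}\log(T/\varepsilon)$ refers to families of problems for which $RD$ stays bounded.

**Remark 3.6** (the setting of dual SDDP). Consider the problem of [18], under its Assumptions 1.1 and 3.1. Include in the control the new state, restricted to the domain of the next Bellman function, and a bounded epigraph variable for the final cost. Up to an additive constant, we obtain (1.1) with $\varphi_t(\xi,w)=w$ and $\ell=H=H'=0$. The compatibility hypothesis of [18] gives Assumption 1.2.

Corollary 3.3 therefore provides exact converging upper bounds for all these problems, deterministically and without coupling realizations in a subproblem. It does not give a rate for the dual SDDP algorithm itself. Also, for independent noise with small support, $\xi$ need not be part of the state, and estimates whose exponent involves only $n$ can be smaller than ours.

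## 4. Lower bounds on the complexity

Algorithm 3.1 learns about $\mathbb U_t$ only through stage problems. Each one reveals a point $u^*\in\mathbb U_t$, and its multipliers reveal an inequality valid on $\mathbb U_t$.

We say that a method *explores the control sets through stage problems* if its information on the sets $\mathbb U_t$ consists of one point per stage problem and of arbitrary valid inequalities. It may know all other data, and it may choose the objectives of its subproblems freely. A subproblem that couples several realizations, as in dual SDDP, counts once per realization.

If the control sets are shrunk while keeping the revealed points, all this information remains correct. An exact upper bound produced by such a method must therefore also hold for the shrunk problem. We shrink the sets by hiding small perturbations in a convex function, as is done for quadrature in [13] and for dual dynamic programming in [24]. The instances depend on the budget $k$.

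### 4.1. Deterministic matrices

**Theorem 4.1.** *Let $T\ge2n$ and $k\ge T$. There is an instance of (1.1), with independent noise, that has the following property. Whichever $k$ points are marked in total in $\mathbb U_1,\dots,\mathbb U_T$, there are polytopes $\mathbb U_t'\subset\mathbb U_t$, containing the marked points, for which the optimal value is larger by at least*
$$\frac T{72}\Big(\frac T{4k}\Big)^{2/d}.$$
*Both instances satisfy Assumptions 1.1 and 1.2, with exact penalty $M=n+1$ and constants $\ell=H=H'=0$, $G=(n+1)\sqrt d$, $D=\sqrt d$.*

Hence a budget of $k\ge T$ stage problems guarantees accuracy $\varepsilon$ only if $k\ge\frac T4\big(\frac{T}{72\varepsilon}\big)^{d/2}$. Here $RD$ depends only on $n$ and $m$, so this matches Theorem 3.2 up to the logarithm and a constant depending on the dimensions.

*Proof.* Let the $\boldsymbol\xi_t=\boldsymbol W_t$ be uniform on $[0,1]^m$, let all $S_j=[0,1]^d$, and let $x_0=0$. The control is $u=(y,\vartheta)$, its cost is $\vartheta$, and
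$$\mathbb U_t=\{(y,\vartheta)\mid y\in[0,1]^d,\ f_t(y)\le\vartheta\le d\}.$$
Here $f_t\le d$ is convex, polyhedral, and $1$-Lipschitz for $\|\cdot\|_1$. Constraint (1.1c) is $y=(x,\xi)$, written as two inequalities. The new state is $E_tu=(y^\xi_1,y^x_1,\dots,y^x_{n-1})$.

Assumption 1.2 holds, and all admissible policies have the same $y$-component $\boldsymbol Y_t$. For $t>n$, it consists of $\boldsymbol\xi_t$ and the first coordinates of the $n$ preceding noises, so it is uniform on $[0,1]^d$. The optimal value is $\sum_t\mathbb Ef_t(\boldsymbol Y_t)$.

For an arbitrary policy, let $r_t=y_t-(x_{t-1},\xi_t)$ along a scenario. Then $y_t-Y_t=\mathcal S(y_{t-1}-Y_{t-1})+r_t$, starting from zero. The shift $\mathcal S$ is nonexpansive for $\|\cdot\|_1$ and satisfies $\mathcal S^{n+1}=0$. Consequently,
$$\sum_tf_t(Y_t)\le\sum_tf_t(y_t)+(n+1)\sum_t\|r_t\|_1,\tag{4.1}$$
and $M=n+1$ is exact. The other constants are read from the data.

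Divide $[0,1]^d$ into cubes of side $1/\nu$, where $\nu$ is an integer, and let $\omega=1/(2\nu^2)$. For each center $\gamma$, define
$$\pi_\gamma(y)=\langle\gamma,y\rangle-\tfrac12|\gamma|^2=\tfrac12|y|^2-\tfrac12|y-\gamma|^2,\qquad f=\max_\gamma\pi_\gamma .$$
Then $f=\pi_\gamma$ on the cube of $\gamma$. Comparing $\gamma$ with a neighboring center shows that, for $y\in[0,1]^d$,
$$\|y-\gamma\|_\infty\ge1/\nu\quad\Longrightarrow\quad f(y)\ge\pi_\gamma(y)+\omega.\tag{4.2}$$
The first instance has $f_t=f$ for all $t$.

Suppose that $k_t$ points are marked at stage $t$. Call $\gamma$ *free* at this stage if all of them satisfy $\|y-\gamma\|_\infty\ge1/\nu$. At most $2^dk_t$ centers are not free. Define $\mathbb U'_t$ with the function
$$f'_t=\max\Big\{f,\ \max_{\gamma\text{ free}}(\pi_\gamma+\omega)\Big\},$$
which is again $1$-Lipschitz and at most $d$. By (4.2), $\mathbb U_t'$ contains the marked points. On free cubes, $f'_t\ge f+\omega$. The value thus increases by at least
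$$\omega\sum_{t>n}\big(1-2^dk_t\nu^{-d}\big)\ge\omega\big(T/2-2^dk\nu^{-d}\big).$$
Take $\nu=\lceil2(4k/T)^{1/d}\rceil\le3(4k/T)^{1/d}$. The increase is then at least $\omega T/4=T/(8\nu^2)$, which gives the claim. ∎

### 4.2. Matrices depending on the noise

The splitting (2.3) required deterministic matrices. The following result, proved in Appendix C, shows that this hypothesis cannot be dropped from Theorem 3.2, whose estimate is uniform in $n_u$ and $n_c$.

**Theorem 4.2.** *Let $T\ge2n$ and $k\ge T$, and allow $B_t$ to be an affine function of $\boldsymbol\xi_t$. Then there is an instance with the marking property of Theorem 4.1, for which the increase is at least*
$$\frac T{144}\Big(\frac T{4k}\Big)^{2/(n+2m)}.$$
*Both instances have independent noise, relatively complete recourse, exact penalty $n+1$, and $D=\sqrt d$. Their functions $\mathcal L_t(u,p;\cdot)$ are affine, with gradients bounded by $2(n+1)\sqrt d$. The numbers of controls and constraints depend on $k$.*

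## 5. Conclusion

For linear problems with bounded controls, deterministic matrices, and relatively complete recourse, exact converging bounds remain available when discrete white noise is replaced by a bounded, smoothly generated Markov process acting on costs and right-hand sides. The Bellman functions lose their convexity, yet the number of stage problems has the exponent $(n+m)/2$ of convex approximation. This exponent is optimal in the model of section 4.

Three questions remain. We do not know whether the logarithm in Theorem 3.2 is necessary. The noise steps use a first-order quantization, and their cost may be reducible. Finally, our results are theoretical, and the algorithm has yet to be compared numerically with primal and dual SDDP.

## Appendix A. Proofs of the reductions

*Proof of Lemma 2.1.* Hoffman's bound [12] gives a constant $C_0$ with the following property. Whenever $F_t(y)=\{u\in\mathbb U_t\mid B_tu\le y\}$ is nonempty,
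$$\operatorname{dist}(u,F_t(y))\le C_0\|(B_tu-y)_+\|_1\qquad\forall u\in\mathbb U_t .$$
In particular, $F_t$ is Hausdorff continuous on its domain, so the projection of $u$ onto $F_t(y)$ is continuous in $(u,y)$.

Given a policy $\boldsymbol U$, define $\boldsymbol U'_t$ recursively as the projection of $\boldsymbol U_t$ onto $F_t(-A_t\boldsymbol X'_{t-1}-h_t(\boldsymbol\xi_t))$, where $\boldsymbol X'$ is the state generated by $\boldsymbol U'$. This set is almost surely nonempty by Assumption 1.2; where it is empty, put $\boldsymbol U'_t=\boldsymbol U_t$. Then $\boldsymbol U'$ is admissible.

Let $e_t=|\boldsymbol U'_t-\boldsymbol U_t|$, with $e_0=0$, and let $r_t=\|(A_t\boldsymbol X_{t-1}+B_t\boldsymbol U_t+h_t(\boldsymbol\xi_t))_+\|_1$. Hoffman's bound gives $e_t\le C(r_t+e_{t-1})$, for a constant $C\ge1$ independent of the policy. Thus $\sum_te_t\le TC^T\sum_tr_t$, and any $M\ge TC^T\max_{t,\xi}|c_t(\xi)|$ is exact. ∎

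*Proof of Lemma 2.2.* The maps $\varphi_t(\cdot,w)$ are uniformly bounded and $\ell$-Lipschitz. By the Arzelà–Ascoli theorem, finitely many of them, indexed by $w^1,w^2,\dots$, form an $\eta$-net of the family for the uniform distance. Let $q_t(w)$ be the first $w^i$ whose map is within $\eta$ of $\varphi_t(\cdot,w)$. This defines a Borel map, because the uniform distance is a supremum over a countable dense set.

Let $\hat{\boldsymbol\xi}$ be the process generated by the replaced maps. Then
$$|\boldsymbol\xi_t-\hat{\boldsymbol\xi}_t|\le\ell|\boldsymbol\xi_{t-1}-\hat{\boldsymbol\xi}_{t-1}|+\eta,$$
so $|\boldsymbol\xi_t-\hat{\boldsymbol\xi}_t|\le\eta L/G$. The controls and states of a given policy are functions of the innovations and do not change. Since each $C_t$ is $2G$-Lipschitz in $\xi$, the penalized cost changes by at most $2TL\eta$. ∎

## Appendix B. Proofs for the Bellman steps

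We use Taylor's estimate in the following form. If $F$ has a $C$-Lipschitz derivative on a convex set, then
$$\big|F(\xi)-F(\tilde\xi)-\nabla F(y)^\top(\xi-\tilde\xi)\big|\le\tfrac C2|\xi-\tilde\xi|^2\qquad\text{for both }y=\xi\text{ and }y=\tilde\xi.\tag{B.1}$$
The memberships $\mu\in\mathbb A_j$ and $\lambda\in\mathbb B_j$ follow directly from (2.7), (2.8), and the recursion defining $L_j$.

*Proof of Proposition 2.6.* Fix $s\in S_{2t-1}$ and write $e=\xi-\tilde\xi$. By (B.1), for all $u$ and $p$,
$$\mathcal L_t(u,p;s)\le\mathcal L_t(u,p;\tilde s)+\langle A_t^\top p,x-\tilde x\rangle+\langle\nabla c_t(\tilde\xi)u+\nabla h_t(\xi)p,e\rangle+H|e|^2,\tag{B.2}$$
$$\mathcal L_t(u,p;s)\ge\mathcal L_t(u,p;\tilde s)+\langle A_t^\top p,x-\tilde x\rangle+\langle\nabla c_t(\xi)u+\nabla h_t(\tilde\xi)p,e\rangle-H|e|^2.\tag{B.3}$$

Let $U^+$ be a witness of the upper cut at $s^+$. For every $P$,
$$J_{2t}\big(U^+,P;(E_tu^*,\xi)\big)\le\overline V_{2t}(s^+)+\langle(\mu^+)^\xi+\beta^\xi_{2t}(P;\xi),e\rangle+\kappa_{2t}|e|^2 .$$
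Add (B.2) with $u=u^*$, and use $\mathcal L_t(u^*,p;\tilde s)\le C_t(u^*;\tilde s)$. By (2.2a), (2.3), and (2.7), the result is (2.4a) at level $2t-1$, with witness $(u^*,U^+)$.

By Lemma 2.4, a single dual policy $P^+$ is a witness for the lower cuts with weights $\sigma^*$ at all the points $(E_tu,\tilde\xi)$, $u\in\mathbb U_t$. Hence, for all $(u,U)$,
$$J_{2t}\big(U,P^+;(E_tu,\xi)\big)\ge\underline Q_{2t}\big(\sigma^*,(E_tu,\tilde\xi)\big)+\langle(\lambda^+)^\xi+\alpha^\xi_{2t}(U;\xi),e\rangle-\kappa_{2t}|e|^2 .$$
Add (B.3) with $p=p^*$, and use the saddle point inequality $\Psi(u;p^*,\sigma^*)\ge\underline v$. The result is (2.4b), with witness $(p^*,P^+)$.

Finally, $\underline v=C_t(u^*;\tilde s)+\underline V_{2t}(s^+)$, so the gap is $\Delta_{2t}(s^+)$. ∎

*Proof of Proposition 2.7.* Let $U$ be the policy such that $U^w$ is the witness of the upper cut chosen at $\tilde s_w$. It is Borel, since only finitely many witnesses occur. Fix $P$ and $s$, and write
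$$e=\xi-\tilde\xi,\qquad s_w=\Phi_t(s,w),\qquad \beta_w=\beta_{2t-1}(P^w;\varphi_t(\xi,w)).$$
As $\varphi_t(\cdot,w)$ is $\ell$-Lipschitz, (2.4a) gives
$$J_{2t-1}(U^w,P^w;s_w)\le\overline V_{2t-1}(\tilde s_w)+\langle\mu_w+\beta_w,s_w-\tilde s_w\rangle+\ell^2\kappa_{2t-1}|e|^2 .$$
By (B.1), $s_w-\tilde s_w$ differs from each of $\Gamma_t(\tilde\xi,w)^\top(s-\tilde s)$ and $\Gamma_t(\xi,w)^\top(s-\tilde s)$ by a vector with zero $x$-block and norm at most $H'|e|^2/2$. Therefore
$$\langle\mu_w+\beta_w,s_w-\tilde s_w\rangle\le\big\langle\Gamma_t(\tilde\xi,w)\mu_w+\Gamma_t(\xi,w)\beta_w,\ s-\tilde s\big\rangle+H'L_{2t-1}|e|^2 .$$
Taking expectations and using (2.2b), (2.3), and (2.8) gives (2.4a) at level $2t-2$.

Now let $P^w$ be the witness of the lower cut chosen at $\tilde s_w$. For any $U$, put $\alpha_w=\alpha_{2t-1}(U^w;\varphi_t(\xi,w))$. The same two estimates yield
$$J_{2t-1}(U^w,P^w;s_w)\ge\underline V_{2t-1}(\tilde s_w)+\big\langle\Gamma_t(\tilde\xi,w)\lambda_w+\Gamma_t(\xi,w)\alpha_w,\ s-\tilde s\big\rangle-\kappa_{2t-2}|e|^2 .$$
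Its expectation is (2.4b). The gap equals $\mathbb E\,\Delta_{2t-1}(\tilde s_{\boldsymbol W_t})$, which is at most $\Delta_{2t-1}(s^+)$. ∎

## Appendix C. Proof of the lower bound for random matrices

*Proof of Theorem 4.2.* We keep the noise, the variables $(y,\vartheta)$, and the state equation from the proof of Theorem 4.1. Let $\nu=\lceil2(4k/T)^{1/(n+2m)}\rceil$ and $\omega=1/(2\nu^2)$. The cubes, the functions $\pi_\gamma$, and $f$ are now defined on $[0,1]^n$.

Let $\mathcal N$ be a finite $(\omega/2)$-net of $[0,1]^m$ for $\|\cdot\|_1$. Add to the control a vector $\sigma$ in the unit simplex of $\mathbb R^{\mathcal N}$ and variables $\psi_{e,l}\in[0,1]$ of unit cost. Add to (1.1c) the rows
$$\pm\,\sigma_e(e_l-\xi_l)-\psi_{e,l}\le0\qquad\forall e\in\mathcal N,\ \forall l\in[\![1,m]\!].$$
As $\sum_e\sigma_e=1$, these rows change each partial derivative of $\mathcal L_t$ in $\xi$ by at most $M=n+1$. This gives the gradient bound.

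In $\mathbb U_t$, the lower bound on $\vartheta$ becomes $F_t(y^x,\sigma)$, where $F_t\le d$ is convex, polyhedral, and $1$-Lipschitz in $y^x$ for $\|\cdot\|_1$. Recourse is relatively complete. The cost of $\psi$ plus the penalty on the new rows is at least $\sum_e\sigma_e\|e-\xi\|_1$, with equality for the smallest feasible $\psi$. Together with (4.1), applied to $F_t(\cdot,\sigma_t)$, this shows that $M$ is exact. The optimal value is $\sum_t\mathbb E\,\phi_t(\boldsymbol Y_t)$, where
$$\phi_t(x,\xi)=\min_\sigma\Big[F_t(x,\sigma)+\sum_e\sigma_e\|e-\xi\|_1\Big].$$
The first instance has $F_t(x,\sigma)=f(x)$, so that $\phi_t(x,\xi)\le f(x)+\omega/2$.

Fix $t$, and let $(y_i,\sigma^i)$ be the components of the $k_t$ points marked at this stage. Set $\bar e_i=\sum_e\sigma^i_e\,e$ and $I_\gamma=\{i\mid\|y_i^x-\gamma\|_\infty<1/\nu\}$. Define
$$\chi_\gamma(\sigma)=\min\Big\{1-\sum_{i\in I_\gamma}\tau_i\ \Big|\ \tau\ge0,\ \sum_{i\in I_\gamma}\tau_i\sigma^i\le\sigma\Big\},\qquad F'_t(x,\sigma)=\max_\gamma\big[\pi_\gamma(x)+\omega\chi_\gamma(\sigma)\big].$$
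The function $\chi_\gamma$ is convex and polyhedral, takes values in $[0,1]$, and vanishes at $\sigma^i$ for $i\in I_\gamma$. Hence $f\le F'_t\le f+\omega$, and (4.2) gives $F_t'(y_i^x,\sigma^i)=f(y_i^x)$. The polytope $\mathbb U_t'$ defined by $F_t'$ is thus contained in $\mathbb U_t$ and contains the marked points. The corresponding function $\phi'_t$ is at least $\phi_t$.

Suppose that $x$ lies in the cube of $\gamma$ and that $\|\xi-\bar e_i\|_\infty\ge\omega$ for all $i\in I_\gamma$. For any $\sigma$, with $\tau$ optimal in $\chi_\gamma(\sigma)$, Jensen's inequality gives
$$\omega\chi_\gamma(\sigma)+\sum_e\sigma_e\|e-\xi\|_1\ \ge\ \omega\Big(1-\sum_{i\in I_\gamma}\tau_i\Big)+\sum_{i\in I_\gamma}\tau_i\|\bar e_i-\xi\|_1\ \ge\ \omega .$$
At such a point, $\phi'_t\ge f+\omega\ge\phi_t+\omega/2$. The remaining points have volume at most $k_t2^n\nu^{-n}(2\omega)^m=2^nk_t\nu^{-(n+2m)}$. Summing over $t>n$, the value increases by at least
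$$\frac\omega2\Big(\frac T2-2^nk\nu^{-(n+2m)}\Big)\ge\frac{\omega T}8=\frac T{16\nu^2}.$$
Since $\nu\le3(4k/T)^{1/(n+2m)}$, the claim follows. ∎
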